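\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\tO}{\widetilde O}
\newcommand{\ts}{\tilde\sigma}
\newcommand{\W}{\mathscr W}
\newcommand{\D}{\mathscr D}
\newcommand{\En}{\mathscr E}
\newcommand{\LL}{\mathscr L}
\newcommand{\Sine}{\mathrm{Sine}_\beta}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

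\begin{document}

\title[Bulk statistics in total variation]{Bulk Gap and Fixed-Energy Statistics in Total Variation under Dyson Brownian Motion for Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the singular values of $V+\sqrt t\,W$, where $V$ is a deterministic $M\times N$ matrix and $W$ is Gaussian, and the corresponding Dyson Brownian motion for every $\beta\geq1$. We assume that $V$ is locally regular away from the hard edge, and that $t$ lies between its two scales of regularity. We prove that the joint law of $K$ consecutive unfolded bulk gaps is within $N^{\e}K/(Nt)$ of the $\Sine$ gap law in total variation. For $K\leq N^{1-\e}t$ we also prove convergence in total variation at a fixed energy, at a polynomial rate. For real matrices, the gap rate and the size of the fixed-energy window are optimal up to the factor $N^\e$.
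\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The Wigner--Dyson--Gaudin--Mehta conjecture predicts that the bulk spectrum of a large random matrix, viewed at the scale of its spacing, remembers only the symmetry class. Its dynamical proofs have three parts:
\begin{itemize}
\item a local law, which places each eigenvalue near a deterministic location;
\item a comparison, which shows that a small Gaussian component leaves the local statistics unchanged;
\item a relaxation theorem, which shows that this component, that is, a short run of Dyson Brownian motion (DBM), makes the local statistics universal.
\end{itemize}
Our subject is the last part. For symmetric matrices with deterministic, locally regular initial data, Landon and Yau \cite{LY} proved relaxation of the gaps, and Landon, Sosoe and Yau \cite{LSY} proved relaxation at a fixed energy. Yang \cite{Y} treated covariance matrices. The main theorem of \cite{Y} compares a smooth function of a fixed number of differences of singular values of $V+\sqrt t\,W$ with its GOE counterpart. The error is $N^{-c}$ for an unspecified $c>0$.

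Sharper results have appeared since. For generalized Wigner initial data, Bourgade \cite{B} coupled each bulk gap to a GOE gap with error $N^\e/(Nt)$ in units of the spacing. Zhang \cite{Z} deduced the Kolmogorov rate $N^{-1/2+\e}$ for one gap of a Wigner matrix whose entries take enough values. Bourgade and Huang \cite{BH} gave a criterion for weak convergence to $\Sine$ through loop equations. For determinantal invariant ensembles, the number of points in a growing set has been compared with that of the sine process \cite{MM,CT}. Duits and Johansson \cite{DJ} found that linear statistics of the Hermitian flow equilibrate on scales smaller than $t$ and not on larger ones. These results do not control arbitrary functions of a growing number of eigenvalues.

We show that, after unfolding, the entire configuration on a scale slightly smaller than $t$ is universal. For regular initial data of the type considered in \cite{Y}, away from the hard edge,
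\[
\TV\big(K\text{ consecutive unfolded gaps},\ K\text{ consecutive gaps of }\Sine\big)\ \leq\ N^\e\,\frac{K}{Nt}.
\]
Thus the test function need only be bounded and measurable, it may depend on almost $Nt$ gaps, and the error is explicit. The bound holds for all $\beta\geq1$. For $\beta\neq2$, which includes the real matrices of \cite{Y}, we show that it is optimal up to $N^\e$. We also prove a total variation theorem at a fixed energy; there we do not obtain the optimal rate. Neither theorem addresses the removal of the Gaussian component.

We use the coupling method of Bourgade, Erd\H{o}s, Yau and Yin \cite{BEYY}. As in \cite{EY}, it turns gap universality into regularity for a parabolic equation. The unfolded particles diffuse at a position-dependent speed, so we couple them to a stationary circular ensemble that diffuses at the same speed. We measure the difference by $\sum_i(h(x_i)-h(y_i))^2$ with $h$ nondecreasing, for which every singular term in It\^o's formula has a favorable sign. An iteration over scales, in the manner of Campanato and of Avellaneda and Lin \cite{AL}, gives the optimal regularity. It uses a transport estimate close to the advection equation of \cite{B}. Finally we steer one process onto the other and bound the cost by Girsanov's theorem. This is a spatially localized form of coupling by change of measure \cite{ATW}, with the singular feedback that Wang \cite{W} introduced for multiplicative noise. No result of \cite{Y} is used in the proofs.

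\subsection{Notation}
Constants $c,C$ may depend on the fixed parameters $\beta,A,\omega,\e$, and $N$ is large in terms of these. We write $a\lesssim b$ or $a=\tO(b)$ if $|a|\leq(\log N)^Cb$. An event holds with \emph{overwhelming probability} if its complement has probability $O(N^{-D})$ for every $D$. We abbreviate $x_{ij}=x_i-x_j$, and likewise for $y$ and $w$. We fix a smooth function $\chi:\R\to[0,1]$ that equals $1$ on $[-3,3]$ and vanishes outside $[-4,4]$.

\section{Matrix dynamics and the rectangular free convolution}

Fix $\beta\geq1$ and $A\geq1$. Throughout, $N\leq M\leq N^A$, $0\leq V_1\leq\dots\leq V_N\leq N^A$ and $0<t\leq N^A$. Let $0\leq\lambda_1(u)\leq\dots\leq\lambda_N(u)$ solve
\begin{equation}\label{eq:dbm}
\dd\lambda_i^2=\frac{2\lambda_i}{\sqrt{\beta N}}\dd B_i+\frac1N\Big(M+\sum_{j\neq i}\frac{\lambda_i^2+\lambda_j^2}{\lambda_i^2-\lambda_j^2}\Big)\dd u,\qquad \lambda_i(0)=V_i .
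\end{equation}
This system has a unique strong solution, with no collisions at positive times \cite{GM}. For $\beta=1$, the $\lambda_i(t)$ are distributed as the singular values of $V+\sqrt t\,W$. Here $V$ is any real $M\times N$ matrix with singular values $V_i$, and $W$ has independent $\mathcal N(0,1/N)$ entries \cite{Bru}. The case $\beta=2$ corresponds to complex matrices.

\subsection{Free convolution law and regular labels}
Put $\alpha=(M-N)/N$. By Dozier and Silverstein \cite{DS}, for $\Im\zeta>0$ the equation
\begin{equation}\label{eq:ds}
m=\frac1N\sum_{i=1}^N\Big(\frac{V_i^2}{1+um}-(1+um)\zeta+u\alpha\Big)^{-1}
\end{equation}
has exactly one solution $m=m_u(\zeta)$ with $\Im m>0$ and $\Im(\zeta m)\geq0$. It is the Stieltjes transform of a compactly supported probability measure $\mu_u$ on $[0,\infty)$, the limiting law of the squared singular values. For $x\geq 0$ and $z$ in the first quadrant, define
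\[
F_u(x)=N\mu_u([0,x^2]),\qquad \gamma_{k,u}=\inf\{x:F_u(x)\geq k\},\qquad S_u(z)=z\,m_u(z^2)-\frac{\alpha}{2z},
\]
and let $F_u=0$ on the negative axis. For $M=N$, the function $S_u$ is the free convolution transform used in \cite{Y}. The \emph{unfolded} particles are
\[
X_i=F_t(\lambda_i(t)).
\]

\begin{definition}\label{def:reg}
Let $1/N\leq\tau\leq t/2$. A label $k$ is \emph{regular at scale $\tau$} if the following holds for every $u\in[t-\tau,t]$. We have $\gamma_{k,u}\geq2\tau$, and $S_u$ continues holomorphically to the disc $|z-\gamma_{k,u}|<\tau$, where it satisfies $A^{-1}\leq\Im S_u\leq A$. We then write $T=N\tau$.
\end{definition}

For example, if $V=0$, $M=N$ and $t=1$, then $S_u(z)=(-z+\sqrt{z^2-4u})/(2u)$, and the label $\lfloor N/2\rfloor$ is regular at a scale of order one. The next proposition, proved in the appendix, covers $(g,G)$-regular data as in \cite{Y}, with the energy window on the positive axis. The condition $\alpha\leq AE_0$ replaces the lower bound on all the $V_i$ that is imposed there when $M>N$.

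\begin{prop}\label{prop:reg}
Fix $\omega>0$. Suppose that $g\geq1/N$, $G\leq\min(1,E_0)$, $\alpha\leq AE_0$, $gN^\omega\leq t\leq GN^{-\omega}$, and
\[
A^{-1}\leq\Im\frac1N\sum_i\frac1{V_i-E-\ii\eta}\leq A\qquad\text{for }|E-E_0|\leq G,\quad g\leq\eta\leq1 .
\]
Then every label $k$ with $|\gamma_{k,t}-E_0|\leq G/2$ is regular at scale $ct$, with a larger constant in place of $A$.
\end{prop}

\subsection{Main results: gap and fixed-energy universality}
We normalize $\Sine$ to have intensity one. Let $\mathsf G_K$ be the law of the first $K$ gaps to the right of the origin under its Palm measure. For $\beta=1$ this is the Gaudin--Mehta law of $K$ consecutive GOE spacings.

\begin{theorem}\label{thm:gap}
Let $\e>0$, and let $k$ be regular at scale $\tau$. For $N\geq N_0(\beta,A,\e)$ and $1\leq K\leq N-k$,
\[
\TV\Big((X_{k+j}-X_{k+j-1})_{j=1}^K,\ \mathsf G_K\Big)\leq N^\e\frac KT .
\]
In the setting of Proposition \ref{prop:reg}, this holds with $T=Nt$.
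\end{theorem}

\begin{theorem}\label{thm:energy}
For every $\e>0$ there is $c>0$ such that the following holds for $N\geq N_0(\beta,A,\e)$. Let $k$ be regular at scale $\tau$, let $1\leq K\leq N^{-\e}T$, and let $|F_t(E)-k|\leq K$. Then the restrictions to $[-K,K]$ of $\sum_i\delta_{X_i-F_t(E)}$ and of $\Sine$ are within $N^{-c}$ in total variation.
\end{theorem}

\begin{theorem}\label{thm:opt}
Fix small $\e,\omega>0$.
\begin{enumerate}
\item Let $\beta\neq2$, $M=N$ and $N^{-1+\omega}\leq t\leq N^{-\omega}/4$. There is a $V$ satisfying the hypotheses of Proposition \ref{prop:reg} with the following property. For each $1\leq K\leq N^{1-\e}t$, the distance in Theorem \ref{thm:gap} is at least $N^{-\e}K/(Nt)$ at some label covered by that proposition.
\item Let $\beta=1$, $K\geq N^\e$ and $K/(Nt)\to\infty$. Suppose that $F_t$ is $AN$-Lipschitz on an interval that it maps onto $[F_t(E)-K,F_t(E)+K]$. Then the distance in Theorem \ref{thm:energy} tends to $1$.
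\end{enumerate}
\end{theorem}

\subsection{Applications to random matrix ensembles}
Theorems \ref{thm:gap} and \ref{thm:energy} also hold for the DBM of symmetric and Hermitian matrices; see Remark \ref{rem:herm}. In particular, the unfolded bulk gaps of the GOE are within $N^\e K/N$ of $\mathsf G_K$.

This gives a rate for the statistics considered in \cite{Y}. In the setting of Proposition \ref{prop:reg}, let $j\leq K\leq\sqrt{Nt}$. Theorem \ref{thm:rigid} below and Taylor's formula give, with overwhelming probability,
\[
F_t'(\gamma_{k,t})(\lambda_{k+j}-\lambda_k)=X_{k+j}-X_k+\tO\big(K^2/(Nt)\big).
\]
Hence, for $\beta=1$, the expectation of a bounded Lipschitz function of finitely many such differences agrees with its GOE value up to $O(N^\e K^2/(Nt))$.

The theorems also apply conditionally to a random $V$ that is independent of the noise. The unfolding then depends on $V$, and the probability that the hypotheses fail is added to the error.

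\section{Local law and rigidity}

No regularity of $V$ is needed in this section. Let $\hat m_u(\zeta)=N^{-1}\sum_i(\lambda_i(u)^2-\zeta)^{-1}$, and put
\[
\Lambda_u(\zeta)=N\int\log(x-\zeta)\dd\mu_u(x),\qquad \Delta_u(\zeta)=\sum_i\log(\lambda_i(u)^2-\zeta)-\Lambda_u(\zeta).
\]
For large $\zeta_0$ and $b=1-um_0(\zeta_0)$, equation \eqref{eq:ds} says that $m_u(b^2\zeta_0+u\alpha b)=m_0(\zeta_0)/b$. Differentiating in $u$ gives $\partial_um=\partial_\zeta(\zeta m^2-\alpha m)$. This extends to $\Im\zeta>0$ by analytic continuation, and integrating from infinity yields
\begin{equation}\label{eq:hj}
\partial_u\Lambda=N(\alpha m-\zeta m^2).
\end{equation}

\begin{theorem}\label{thm:rigid}
Fix $D>0$. With overwhelming probability, the following hold for all $u\leq t$:
\begin{gather}
|\Delta_u(\zeta)|\leq\log^2N\qquad\text{for }|\zeta|\leq N^D,\ \Im\zeta\geq N^{-D},\label{eq:logdet}\\
F_u(x-N^{-D})-\log^2N\leq\#\{i:\lambda_i(u)\leq x\}\leq F_u(x+N^{-D})+\log^2N\qquad\text{for }x\in\R.\label{eq:count}
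\end{gather}
\end{theorem}

Local laws have been proved along deterministic characteristics \cite{HL} and along random ones \cite{SW}, and the flow of the log-determinant is used in \cite{LS}. We follow the average of the deterministic and random velocities, which cancels the nonlinear term.

\begin{proof}
Write $\eta=\Im\zeta$. It\^o's formula and \eqref{eq:hj} give
\begin{equation}\label{eq:delta}
\dd\Delta=\dd\mathcal M+N(\hat m-m)\big(\alpha-\zeta(\hat m+m)\big)\dd u-\Big(\frac2\beta-1\Big)(\zeta\hat m)'\dd u,
\end{equation}
where $\mathcal M$ is a martingale and
\[
\dd\langle\mathcal M,\overline{\mathcal M}\rangle=\frac4\beta\,\frac{\Im(\zeta\hat m)}\eta\dd u,\qquad |(\zeta\hat m)'|\leq\frac{\Im(\zeta\hat m)}{\eta}.
\]
Let $\zeta_u$ solve $\dot\zeta=\alpha-\zeta(\hat m+m)$ from a deterministic point with $|\zeta_0|\leq N^C$, until $\eta$ reaches $N^{-D}/2$. Since $\Delta'=-N(\hat m-m)$, the middle term of \eqref{eq:delta} cancels along this curve. Moreover $\Im(\zeta\hat m)\leq-\dot\eta$. The total drift and quadratic variation of $\Delta_u(\zeta_u)$ are therefore at most $C\log(\eta_0/\eta_u)\leq C\log N$. As $\Delta_0=0$, we get $|\Delta_u(\zeta_u)|\leq\frac12\log^2N$ with overwhelming probability, simultaneously for all $\zeta_0$ in a net of polynomial size.

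The process $\beta N\sum_i\lambda_i^2$ is a squared Bessel process, so we may assume that all $\lambda_i(u)\leq N^C$. Given $(u,\zeta)$ as in \eqref{eq:logdet}, run the curve backward to time $0$. Its imaginary part increases and its speed is at most $N^C$, so it ends at a point with $|\zeta_0|\leq N^C$. We have $\zeta(\hat m+m)=-2+\int(x-\zeta)^{-1}\dd\nu(x)$ for a positive measure $\nu$. Hence any two curves satisfy
\[
\frac{\dd}{\dd u}\log|\zeta-\tilde\zeta|\leq\int\frac{\dd\nu(x)}{|x-\zeta||x-\tilde\zeta|}\leq-\frac12\frac{\dd}{\dd u}\log(\eta\tilde\eta).
\]
Distances thus grow by at most a polynomial factor. If the net is fine enough, one of its curves is within $N^{-D-2}$ of $\zeta$ at time $u$. Since $|\Delta'|\leq2N/\eta$, this proves \eqref{eq:logdet}.

The function $-\pi^{-1}\Im\Delta_u(\cdot+\ii\eta)$ is the Poisson integral of the difference of the two counting functions, in the variable $x^2$. Both are nondecreasing with values in $[0,N]$, and both equal $N$ beyond $N^C$. The Poisson kernel has mass at most $\sqrt\eta$ outside $[-\sqrt\eta,\sqrt\eta]$. Taking $\eta=N^{-5D-5}$ and using \eqref{eq:logdet} with a larger exponent gives \eqref{eq:count}.
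\end{proof}

Integration by parts turns \eqref{eq:count} into
\begin{equation}\label{eq:linstat}
\Big|\sum_if(\lambda_i(u))-\int f\dd F_u\Big|\leq\|f'\|_1\log^2N+2N^{1-D}\|f'\|_\infty .
\end{equation}

\section{Dyson Brownian motion: unfolded SDEs}

Fix a label $k$ that is regular at scale $\tau$, and fix $\e\in(0,1)$. In both Theorem \ref{thm:gap} and Theorem \ref{thm:energy} we may assume that $T\geq N^\e K$. Set
\begin{equation}\label{eq:par}
\theta=N^{-\e/60},\qquad R=\lceil\theta^{-17}\rceil,\qquad L_0=T/R,\qquad\varphi=\log^3N .
\end{equation}
The letter $L$ denotes any scale in $[R^2,L_0]$. We put $I=[-10L,10L]\cap\Z$ and
\[
\Sigma_i(x)=\sum_{0<|j-i|\leq L}\frac1{x_{ij}} .
\]

\subsection{The unfolded process}
On $|x-\gamma_{k,u}|\leq\tau/2$ we have $F_u'=N\varrho_u$, where $\varrho_u=\frac2\pi\Im S_u\asymp1$. In particular $T\leq CN$. The bound on $\Im S_u$ gives $|S_u^{(j)}|\leq C_j\tau^{-j}$ there, for $j\geq1$. By Vitali's theorem the continuation of $S_u$ is continuous in $u$. Taking boundary values in \eqref{eq:hj}, which reads $\partial_u\Lambda(z^2)=-N(S^2-\alpha^2/(4z^2))$, we obtain
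\begin{equation}\label{eq:transport}
\partial_uF=F'\Re S,\qquad -\Re S(x)=\frac1{2N}\,\mathrm{p.v.}\!\int\mathsf k(x,y)\dd F(y)+\frac\alpha{2x},\qquad\mathsf k(x,y)=\frac1{x-y}+\frac1{x+y}.
\end{equation}
Let $\varrho_*=\varrho_t(\gamma_{k,t})$. We introduce the microscopic time $s\leq0$ by $u=t+s/(N\varrho_*^2)$, and set
\[
x_i(s)=F_u(\lambda_{k+i}(u))-k,\qquad\sigma_s(x)=\varrho_u\big(F_u^{-1}(k+x)\big)/\varrho_* .
\]
By \eqref{eq:transport}, the $u$-derivative of $\varrho$ along a quantile is $\varrho\Re S'$. Hence, for a small $c_0>0$ and $|x|,|s|\leq4c_0T$,
\begin{equation}\label{eq:sigma}
\sigma_0(0)=1,\qquad|\partial_s\sigma|\leq C/T,\qquad|\partial_x^j\sigma|\leq C_jT^{-j}.
\end{equation}
We rescale and relabel the Brownian motions accordingly.

\begin{lemma}\label{lem:x}
As long as \eqref{eq:count} holds with a large $D$, we have $|x_i-i|\leq2\log^2N$ for $|i|\leq 3c_0T$, and
\begin{equation}\label{eq:x}
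\dd x_i=\beta^{-1/2}\sigma_s(x_i)\dd B_i+\tfrac12\sigma_s(x_i)^2\,\Sigma_i(x)\dd s+\tO(1/L)\dd s,\qquad i\in I,\ s\in[-L,0].
\end{equation}
\end{lemma}

\begin{proof}
The first claim is immediate, and it holds for all particles in the window. Write $\lambda=\lambda_{k+i}$. By \eqref{eq:dbm}, the drift of $\lambda$ is
\[
\frac1{2N}\Big(\sum_{j\neq k+i}\mathsf k(\lambda,\lambda_j)+\frac{M-N+1-1/\beta}{\lambda}\Big).
\]
By \eqref{eq:transport}, the drift of $x_i$ in the time $u$ is therefore
\[
\frac{\varrho(\lambda)}2\Big(\sum_{j\neq k+i}\mathsf k(\lambda,\lambda_j)-\mathrm{p.v.}\!\int\mathsf k(\lambda,y)\dd F(y)\Big)+O(1/\tau).
\]
Let $\chi_*=\chi(\cdot/(c_0T))$. The function
\[
y\mapsto\mathsf k(\lambda,y)-\frac{F'(\lambda)\,\chi_*(F(y)-k)}{F(\lambda)-F(y)},\qquad y\geq0,
\]
is $O(1/\tau)$ and has derivative $O((\tau+|y-\lambda|)^{-2})$. By \eqref{eq:linstat} it contributes $\tO(1/\tau)$. In the time $s$, the drift is thus
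\[
\frac{\sigma_s(x_i)^2}2\Big(\sum_{j\neq i}\frac{\chi_*(x_j)}{x_{ij}}-\mathrm{p.v.}\!\int\frac{\chi_*(x)}{x_i-x}\dd x\Big)+\tO(1/T).
\]
For $|j-i|>L$ we replace $x_j$ by $x_i+j-i$, at a total cost $\tO(1/L)$. The resulting Riemann sum cancels the integral up to $O(1/L)$, since the principal value over $|x-x_i|\leq L$ vanishes.
\end{proof}

\subsection{The stationary reference process}
Let $n\in\{N,2N\}$. Consider increasing sequences $(y_i)_{i\in\Z}$ with $y_{i+n}=y_i+n$, with coordinates $y_i$ for $-n/2<i\leq n/2$. Put $\bar y=n^{-1}\sum_{i=1}^n(y_i-i)$, and define the probability density
\[
\mathsf p(y)\propto\exp\Big(-\frac{\bar y^2}{2\log^2N}\Big)\prod_{1\leq i<j\leq n}\Big|\sin\frac{\pi y_{ij}}n\Big|^\beta .
\]
Under $\mathsf p$ the gaps are independent of $\bar y$. They have exactly the Palm law of the circular ensemble $\mathrm C\beta\mathrm E_n$ on $\R/n\Z$. We write $\mathsf G_K^{(n)}$ for the law of $K$ consecutive gaps.

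Shifting the labels by one changes $\bar y$ by one. The unlabelled configuration therefore has density $1+O(e^{-\log^2N})$ with respect to $\mathrm C\beta\mathrm E_n$, by Poisson summation.

Let $\ts_s=\sigma_{\lfloor s\rfloor}$ on $[-c_0T,c_0T]$. Extend it smoothly to $\R$, with values in $[\frac12,2]$ and the spatial bounds of \eqref{eq:sigma}. The process $y(s)$ starts from $\mathsf p$ at time $-L_0$, independently of the flow \eqref{eq:dbm}, and has generator
\[
\frac1{2\beta\mathsf p}\sum_i\partial_i\big(\ts_s(y_i)^2\,\mathsf p\,\partial_i\big).
\]

\begin{lemma}\label{lem:y}
The process $y$ has no collisions and has law $\mathsf p$ at every time. With overwhelming probability, $|y_i(s)-i|\leq3\log^2N$ for all $i$ and $s$. As long as this bound holds,
\begin{equation}\label{eq:y}
\dd y_i=\beta^{-1/2}\ts_s(y_i)\dd\tilde B_i+\tfrac12\ts_s(y_i)^2\,\Sigma_i(y)\dd s+\tO(1/L)\dd s .
\end{equation}
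With probability $1-O(N^{-2})$, all gaps of $y$ exceed $N^{-3}$ throughout $[-N^{-100},0]$.
\end{lemma}

\begin{proof}
On each unit time interval the generator is constant and symmetric in $L^2(\mathsf p)$. Put $\mathcal H=-\log\mathsf p$, and keep $n$ fixed. On $\{\mathcal H\leq2j\}$ all gaps exceed $c_ne^{-2j}$, and $\mathsf p$ vanishes at least linearly in the smallest gap. Hence $\int_{\mathcal H\leq2j}|\nabla\mathcal H|^2\mathsf p\leq C_nj$. The compactly supported functions $\min(1,(2-\mathcal H/j)_+)$ thus increase to $1$, and their energies tend to $0$. This implies that the diffusion is recurrent, hence conservative \cite[Section 1.6]{FOT}. So there are no collisions, and $\mathsf p$ is invariant.

Let $\Psi$ be the imaginary part of the logarithm of the characteristic polynomial of $\mathrm C\beta\mathrm E_n$ at a given point of the circle. The Morris integral gives
\[
\E e^{\pm\Psi}=\prod_{j=0}^{n-1}\frac{\Gamma(1+\beta j/2)^2}{|\Gamma(1+\beta j/2+\ii/2)|^2}\leq Cn^C;
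\]
see \cite{La}. The centered number of points in an arc is an increment of $\pm\Psi/\pi$. So, with overwhelming probability,
\begin{equation}\label{eq:cbe}
|y_{ij}-(i-j)|\leq\log^2N\qquad\text{for all }i,j .
\end{equation}
Since also $|\bar y|\leq\log^2N$, we have $|y_i-i|\leq2\log^2N$ at the initial time and at all integer times.

Between these times we use the decomposition of Lyons and Zheng \cite[Section 5.7]{FOT}. By reversibility, an increment of $y_i$ is half the difference of increments of a forward and a backward martingale, each with bounded quadratic variation rate. The oscillation of $y_i$ over a given interval of length $h\leq1$ is therefore at most $\sqrt h\log N$, with overwhelming probability. This proves the uniform bound.

The interaction drift is $\frac12\ts_s(y_i)^2\sum_{j\neq i}1/y_{ij}$, summed symmetrically over $\Z$. Its terms with $|j-i|>L$ add up to $\tO(1/L)$. The other drift terms are $O(1/T)$. This gives \eqref{eq:y}.

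Finally, $\mathsf p$ is log-concave, so each gap is a log-concave variable of mean one. Its survival function is log-concave and is at least $1/e$ at $1$. Hence the gap is smaller than $h\leq 1$ with probability at most $h$. A union bound and the oscillation estimate give the last claim.
\end{proof}

\subsection{Short-range and long-range interactions}
We realize both processes in one filtration $(\mathscr F_s)$. The coupling is \emph{synchronous} on a time interval if $\dd\tilde B_i=\dd B_i$ there for $|i|\leq10L_0$, the other drivers being independent. Switching from independent to synchronous drivers at a stopping time does not change the law of $y$. We also allow the labels of $y$ to be shifted by $O(\log^2N)$ at that time.

Let $\mathfrak t$ be the first time at which \eqref{eq:count} or the uniform bound of Lemma \ref{lem:y} fails. Before $\mathfrak t$ we have $|x_i-i|,|y_i-i|\leq\varphi$ for $|i|\leq c_0T$. Pathwise estimates below are understood for $s<\mathfrak t$. \emph{The expectation of a nonnegative quantity at time $s$ is taken on the event $\{s<\mathfrak t\}$.} It\^o's formula is always applied to the stopped processes, whose martingale parts have bounded coefficients.

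Write $w_i=x_i-y_i$, $\sigma_i=\sigma_s(x_i)$ and $\ts_i=\ts_s(y_i)$. By \eqref{eq:sigma}, $|\sigma_i-\ts_i|\lesssim1/T$ and $|\sigma_i-1|\leq C/R$ for $i\in I$. For $i,j\in I$ with $|i-j|>R$ put
\[
c_{ij}=\frac{\sigma_i\sigma_j}{2x_{ij}y_{ij}}=\frac{1+\tO(1/R)}{2(i-j)^2},
\]
and put $c_{ij}=0$ otherwise. Let $J_i=\sum_jc_{ij}(w_j-w_i)$. For $|i|\leq6L$ and $s\in[-L,0]$ we claim that
\begin{equation}\label{eq:split}
\begin{aligned}
\dd x_i&=\beta^{-1/2}\sigma_i\dd B_i+\Big(\frac12\sum_{0<|j-i|\leq R}\frac{\sigma_i\sigma_j}{x_{ij}}+b_i+J_i+f_i\Big)\dd s,\\
\dd y_i&=\beta^{-1/2}\ts_i\dd\tilde B_i+\Big(\frac12\sum_{0<|j-i|\leq R}\frac{\ts_i\ts_j}{y_{ij}}+b_i\Big)\dd s,
\end{aligned}
\qquad |b_i|+|J_i|\lesssim\frac1R,\quad|f_i|\lesssim\frac1L .
\end{equation}
Indeed, symmetrizing the short-range coefficients in \eqref{eq:x} and \eqref{eq:y} costs $O(R/T)=O(1/L)$. The remaining drift $b_i$ of $y_i$ is $\tO(1/R)$, as we see by pairing $j$ with $2i-j$. The difference of the two long-range sums is
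\[
\sum_{R<|j-i|\leq L}\frac{\sigma_i^2(w_j-w_i)}{2x_{ij}y_{ij}}+\tO(1/T).
\]
Here replacing $\sigma_i^2$ by $\sigma_i\sigma_j$ costs $\tO(1/T)$, and including the other distant labels of $I$ costs $\tO(1/L)$.

\begin{remark}\label{rem:herm}
Consider instead the flow $\dd\lambda_i=(\beta N)^{-1/2}\dd B_i+\frac1{2N}\sum_{j\neq i}(\lambda_i-\lambda_j)^{-1}\dd u$, with $|\lambda_i(0)|\leq N^A$. Let $m_u(z)=m_0(z+um_u(z)/2)$, $S_u=m_u/2$ and $F_u(x)=N\mu_u((-\infty,x])$. Drop the condition $\gamma_{k,u}\geq2\tau$, and define $\hat m$ and $\Delta$ with $\lambda_i$ in place of $\lambda_i^2$. Then $\partial_u\Lambda=-NS^2$, and \eqref{eq:delta} becomes
\[
\dd\Delta=\dd\mathcal M-\tfrac N4(\hat m^2-m^2)\dd u-\tfrac14\big(\tfrac2\beta-1\big)\hat m'\dd u,\qquad\dd\langle\mathcal M,\overline{\mathcal M}\rangle=\frac{\Im\hat m}{\beta\eta}\dd u.
\]
The proof of Theorem \ref{thm:rigid} applies along $\dot z=-(\hat m+m)/4$. That of Lemma \ref{lem:x} applies with $\alpha=0$ and $\mathsf k(x,y)=1/(x-y)$. Sections \ref{sec:relax} and \ref{sec:proof} use nothing else about the model.
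\end{remark}

\section{Relaxation of the coupled dynamics}\label{sec:relax}

For $R^2\leq r\leq L$, define
\[
\W_r(s;a)=\sum_{i\in I}\frac{(w_i(s)-a)^2}{(|i|+r)^3},\qquad\D_r(s)=\min_a\W_r(s;a),\qquad\En_r(s)=\sum_{\substack{|i|,|j|\leq2r\\|i-j|>R}}\frac{w_{ij}^2}{(i-j)^2}.
\]
The minimizer satisfies $|a|\leq2\varphi$. In this section we show that $w$ varies by about $r/L$ across $r$ labels.

\begin{prop}\label{prop:relax}
Suppose that the coupling is synchronous on $[-L,0]$, and let $r=\theta^jL\geq R^2$ for an integer $j\geq0$. Then $\E\D_r(s)\lesssim L^{-2}$ for all $s\in[-L/2,0]$.
\end{prop}

In the lemmas below, $a$ is measurable at the initial time of the interval considered, $|a|\leq2\varphi$, and $v_i=w_i-a$. Thus $|v_i|\lesssim1$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\sum_{i\in I}\frac{|v_i|}{(|i|+r)^2}\lesssim\W_r^{1/2}.
\end{equation}

\subsection{The short-range terms}
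Let $\Phi(x,y)$ be smooth, and suppose that it vanishes near $(x_i,y_i)$ when $|i|>5L$. For $0\leq j-i\leq R$, let $\mathscr Q_{ij}$ be the average of
\[
\tfrac12\big(\sqrt{\sigma_i\sigma_j}\,\partial_x+\sqrt{\ts_i\ts_j}\,\partial_y\big)^2\Phi
\]
over the segment from $(x_i,y_i)$ to $(x_j,y_j)$, with the coefficients held fixed.

\begin{lemma}\label{lem:ito}
If $\Phi_{xy}\leq0$ and the coupling is synchronous, then the drift of $\sum_{i\in I}\Phi(x_i,y_i)$ is at most
\[
\beta^{-1}\sum_i\mathscr Q_{ii}+\sum_{0<j-i\leq R}\mathscr Q_{ij}+\sum_i\big[(\Phi_x+\Phi_y)b_i+\Phi_x(J_i+f_i)\big](x_i,y_i).
\]
If $\Phi_{xy}=0$, the drift equals this expression, for synchronous or independent drivers.
\end{lemma}

\begin{proof}
The first sum is the It\^o correction. By \eqref{eq:split}, a pair with $0<j-i\leq R$ contributes
\[
\frac{\sigma_i\sigma_j}{2}\,\frac{\Phi_x(x_i,y_i)-\Phi_x(x_j,y_j)}{x_{ij}}+\frac{\ts_i\ts_j}2\,\frac{\Phi_y(x_i,y_i)-\Phi_y(x_j,y_j)}{y_{ij}} .
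\]
This is the average over the segment of
\[
\frac12\Big[\sigma_i\sigma_j\Phi_{xx}+\ts_i\ts_j\Phi_{yy}+\Big(\sigma_i\sigma_j\frac{y_{ij}}{x_{ij}}+\ts_i\ts_j\frac{x_{ij}}{y_{ij}}\Big)\Phi_{xy}\Big].
\]
Both configurations are ordered, so the coefficient of $\Phi_{xy}$ in the bracket is at least $2\sqrt{\sigma_i\sigma_j\ts_i\ts_j}$.
\end{proof}

\subsection{Energy estimates}
A smooth function $\psi\geq0$ is \emph{admissible at scale $\ell$} if it is supported in $[-4\ell,4\ell]$ and $|\psi^{(j)}|\lesssim\ell^{-j}$ for $j\leq2$. We write
\[
H_i[\psi]=\int_{y_i}^{x_i-a}\psi(x)\dd x .
\]

\begin{lemma}\label{lem:quad}
Let $\psi$ be admissible at a scale $\ell\in[R^2,L]$, and put $\psi_i=\psi(y_i)$. Under synchronous coupling, the drift of $\sum_iH_i[\psi]^2$ is at most
\[
-2\sum_{i<j}c_{ij}(\psi_iv_i-\psi_jv_j)^2+\tO\big(\ell^2(\W_\ell+L^{-2})\big).
\]
\end{lemma}

\begin{proof}
Take $\Phi=H^2$ with $H=\int_y^{x-a}\psi$. Then $\Phi_{xy}=-2\psi(x-a)\psi(y)\leq0$, so Lemma \ref{lem:ito} applies. Only labels $|i|\leq5\ell$ contribute, and $\sum_{|i|\leq5\ell}v_i^2\leq C\ell^3\W_\ell$. For constants $p,\tilde p$,
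\[
\tfrac12(p\,\partial_x+\tilde p\,\partial_y)^2\Phi=\big(p\,\psi(x-a)-\tilde p\,\psi(y)\big)^2+H\big(p^2\psi'(x-a)-\tilde p^2\psi'(y)\big).
\]
In our case $|p-\tilde p|\lesssim1/L$, so $|\mathscr Q_{ij}|\lesssim\ell^{-2}(v_i^2+v_j^2)+L^{-2}$. Since $R\leq\ell$, the sum of these terms is within the stated error.

At $(x_i,y_i)$ we have $\Phi_x+\Phi_y=\tO(v_i^2/\ell)$ and $\Phi_x=2\psi_i^2v_i+\tO(v_i^2/\ell)$. Also $|v_if_i|\lesssim v_i^2/\ell+\ell/L^2$. Up to the stated error, what remains is
\[
2\sum_i\psi_i^2v_iJ_i=-2\sum_{i<j}c_{ij}(\psi_iv_i-\psi_jv_j)^2+2\sum_{i<j}c_{ij}(\psi_i-\psi_j)^2v_iv_j .
\]
In a nonzero term of the last sum, one label is at most $5\ell$ in absolute value, and $c_{ij}(\psi_i-\psi_j)^2\lesssim(|i|+|j|+\ell)^{-2}$. By \eqref{eq:cs}, that sum is $\tO(\ell^2\W_\ell)$.
\end{proof}

\begin{lemma}\label{lem:energy}
There is a constant $C_0$ such that the following holds with $\hat r=r(\log N)^{-C_0}$. Suppose that the coupling is synchronous on $[s_0,s_1]\subset[-L,0]$ and that $s_1-s_0\leq\hat r$. Then
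\[
\E\W_r(s_1;a)+r^{-3}\int_{s_0}^{s_1}\E\En_r\dd s\lesssim\E\W_r(s_0;a)+L^{-2}.
\]
This remains true if each $y_i$ is given an additional drift with the sign of $v_i$.
\end{lemma}

\begin{proof}
Let $Z=\sum_\ell\ell^{-3}\sum_iH_i[\chi(\cdot/\ell)]^2$, where $\ell$ runs over the scales $r,2r,4r,\dots$ not exceeding $L$. Then $Z\leq C\W_r$. The labels $|i|>L$ contribute $\tO(L^{-2})$ to $\W_r$, so $\W_r\leq CZ+\tO(L^{-2})$. By Lemma \ref{lem:quad}, the drift of $Z$ is at most
\[
-cr^{-3}\En_r+(\log N)^{C_0}r^{-1}(Z+L^{-2})
\]
for a suitable $C_0\geq1$. Gronwall's inequality gives the claim. An additional drift with the sign of $v_i$ contributes a nonpositive term, because $H_i$ has that sign too.
\end{proof}

\subsection{Transport of local averages}
Let
\[
\LL q(x)=\frac12\,\mathrm{p.v.}\!\int\frac{q(x+h)-q(x)}{h^2}\dd h .
\]
The operator $e^{s\LL}$ is convolution with the Poisson kernel of width $\pi s/2$.

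\begin{lemma}\label{lem:linear}
Let $R^2\leq r\leq L$. Suppose that $\partial_sq_s+\LL q_s=0$ on a subinterval of $[-L,0]$, and that
\begin{equation}\label{eq:q}
|q_s^{(j)}(x)|\leq C\theta^{-16}\,r\,(|x|+r)^{-2-j},\qquad j\leq3 .
\end{equation}
Put $\Xi_s=\sum_iH_i[\chi(\cdot/L)q_s]$. For synchronous or independent drivers, the drift of $\Xi$ is
\[
\tO\big(\theta(\W_r^{1/2}+L^{-1})+\|q_s\|_1/L\big).
\]
For synchronous drivers, its quadratic variation rate is $\tO(\theta^2(\W_r+L^{-2}))$.
\end{lemma}

\begin{proof}
Put $\Theta=\theta^{-16}$, $\langle i\rangle=|i|+r$ and $\phi=\chi(\cdot/L)q$. Then $\phi$ also satisfies \eqref{eq:q}, and $\Theta R/r\leq\Theta/R\leq\theta$. For synchronous drivers the coefficient of $\dd B_i$ is $\tO(\Theta r\langle i\rangle^{-3}|v_i|+\Theta r\langle i\rangle^{-2}/L)$. Squaring and summing gives the last claim.

For the drift we apply Lemma \ref{lem:ito} to $\Phi=\int_y^{x-a}\phi$. We have
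\[
|\mathscr Q_{ij}|\lesssim\Theta r\langle i\rangle^{-4}(|v_i|+|v_j|)+\frac{\Theta r\langle i\rangle^{-3}}L,\qquad|\phi(x_i-a)-\phi(y_i)|\,(|b_i|+|J_i|)\lesssim\frac{\Theta|v_i|}{R\langle i\rangle^{2}}.
\]
By \eqref{eq:cs}, these terms sum to $\tO(\theta(\W_r^{1/2}+L^{-1}))$. Each unit interval contains $\tO(1)$ particles, so
\begin{equation}\label{eq:l1}
\sum_i\big(|q(y_i)|+|q(x_i-a)|\big)\lesssim\|q\|_1+\|q'\|_1\leq\|q\|_1+C\theta .
\end{equation}
This controls the terms containing $f_i$.

Write $\chi_i=\chi(y_i/L)$. The derivative of $\chi(\cdot/L)\LL q$ near $y_i$ is $O(\Theta r^{-1}\langle i\rangle^{-2})$. So the time dependence of $\phi$ contributes $-\sum_i\chi_iv_i\LL q(y_i)$, up to an allowed error. The only remaining term is, by the symmetry of $c_{ij}$,
\[
\sum_i\phi(y_i)J_i=\sum_i\chi_iv_i\sum_jc_{ij}\big(q(y_j)-q(y_i)\big)+\sum_{i,j}v_ic_{ij}(\chi_j-\chi_i)q(y_j).
\]
The second sum is $\tO(L^{-1}\sum_j|q(y_j)|)$. In view of \eqref{eq:cs} and \eqref{eq:l1}, it suffices to show that for $|i|\leq5L$,
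\begin{equation}\label{eq:cons}
\sum_jc_{ij}\big(q(y_j)-q(y_i)\big)=\LL q(y_i)+\tO\big(\theta\langle i\rangle^{-2}+|q(y_i)|/L+\|q\|_1/L^2\big).
\end{equation}

Splitting at $|j-i|=\langle i\rangle/2$ and using \eqref{eq:q}, we find
\[
\sum_{|j-i|>R}\frac{|q(y_j)-q(y_i)|}{(i-j)^2}\lesssim\frac\Theta{\langle i\rangle^2},\qquad\sum_{|j-i|>R}\frac{\Theta r\langle j\rangle^{-3}}{(i-j)^2}\leq\frac{C\Theta}{R\langle i\rangle^2}.
\]
Let $|h-(j-i)|\leq\frac12$. The first bound lets us replace $c_{ij}$ by $1/(2h^2)$, and the second lets us replace $q(y_j)$ by $q(y_i+h)$. The total cost is $\tO(\theta\langle i\rangle^{-2})$. Averaging over $h$ gives the integral defining $\LL q(y_i)$, with two ranges missing. The principal value over $|h|\leq R+\frac12$ is $O(R\Theta r\langle i\rangle^{-4})=O(\theta\langle i\rangle^{-2})$. The range corresponding to $j\notin I$ gives the last two errors in \eqref{eq:cons}.
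\end{proof}

\subsection{Iteration over scales}
\begin{proof}[Proof of Proposition \ref{prop:relax}]
For $r=L$ the bound holds on $[-L,0]$, because $|w_i|\lesssim1$. Suppose that it holds at scale $r$ on $[s_*,0]$, and that $\theta r\geq R^2$. We prove it at scale $\theta r$ on $[s_*+2\hat r,0]$. This suffices, since there are $O(1/\e)$ steps and the total time lost is $o(L)$.

Fix $s_1\in[s_*+2\hat r,0]$. Lemma \ref{lem:energy} on $[s_1-\hat r,s_1]$ provides a deterministic time $s\in[s_1-\theta\hat r,s_1]$ with
\begin{equation}\label{eq:good}
\E\En_r(s)\lesssim\theta^{-1}r^2L^{-2}.
\end{equation}
By Lemma \ref{lem:energy} at scale $\theta r$, it is enough to show that $\E\D_{\theta r}(s)\lesssim L^{-2}$. Let $s_0=s-\hat r$, and let $a$ minimize $\W_r(s_0;\cdot)$. The same lemma gives $\E\W_r(\cdot\,;a)\lesssim L^{-2}$ on $[s_0,s]$.

Put $\ell=\theta^4r\gg R$. Let $\kappa$ be a smooth probability density supported in $[1,2]$. For integers $|z|\leq r$, define
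\[
\kappa_z(x)=\ell^{-1}\kappa((x-z)/\ell),\qquad\bar v_z=\sum_jH_j[\kappa_z]\quad\text{at time }s.
\]

We first compare these local averages with each other. The function $q_{s'}=e^{(s-s')\LL}(\kappa_z-\kappa_0)$ satisfies \eqref{eq:q} for $s'\in[s_0,s]$. The bounds on the derivative of the Poisson kernel give
\[
\|q_{s'}\|_1\leq C\min\Big(1,\frac{|z|}{s-s'}\Big),\qquad|q_{s_0}(x)|\lesssim\frac{|z|}{(|x|+r)^2}.
\]
Hence $\int_{s_0}^s\|q_{s'}\|_1\dd s'\lesssim|z|$, and $|\Xi_{s_0}|\lesssim|z|\W_r(s_0;a)^{1/2}$ by \eqref{eq:cs}. Since $\Xi_s=\bar v_z-\bar v_0$, Lemma \ref{lem:linear} and Minkowski's inequality yield
\begin{equation}\label{eq:avg}
\E(\bar v_z-\bar v_0)^2\lesssim(|z|+\theta r)^2L^{-2}.
\end{equation}

Next we compare $v_i$ with $\bar v_i$. We have $\bar v_i=\sum_je_{ij}v_j$, with weights $0\leq e_{ij}\leq C/\ell$. They are supported on $\ell/2\leq j-i\leq3\ell$ and have sum $1+\tO(1/\ell)$. By Cauchy--Schwarz,
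\begin{equation}\label{eq:poinc}
\sum_{|i|\leq r}(v_i-\bar v_i)^2\lesssim\ell\En_r+\ell^{-2}r^3\W_r,\qquad\frac1r\sum_{|i|\leq r}\bar v_i^2\leq Cr^2\W_r .
\end{equation}
The second bound and \eqref{eq:avg} give $\E\bar v_0^2\lesssim r^2L^{-2}$.

Finally we split $\W_{\theta r}(s;a+\bar v_0)$ at $|i|=r$. The first bound in \eqref{eq:poinc} and $\theta^3\ell^2\geq1$ give
\[
\D_{\theta r}(s)\lesssim\frac{\theta}{r^2}\En_r+\sum_{|i|\leq r}\frac{(\bar v_i-\bar v_0)^2}{(|i|+\theta r)^3}+\W_r+\frac{\bar v_0^2}{r^2}.
\]
By \eqref{eq:good} and \eqref{eq:avg}, every term on the right has expectation $\tO(L^{-2})$.
\end{proof}

\section{Universality: proofs of Theorems \ref{thm:gap} and \ref{thm:energy}}\label{sec:proof}

\subsection{The controlled dynamics}
The next proposition converts closeness in mean square into closeness in total variation, losing only logarithms.

\begin{prop}\label{prop:tv}
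Let $R^2\leq r\leq L$ and $s_0=-\hat r$. Let $a$ be $\mathscr F_{s_0}$-measurable, with $|a|\leq2\varphi$ and $\E\W_r(s_0;a)\lesssim L^{-2}$. Then
\[
\TV\big((x_i(0))_{|i|\leq r},\ (y_i(0)+a)_{|i|\leq r}\big)\lesssim r/L .
\]
\end{prop}

\begin{proof}
\emph{Step 1: the control.} Let $\iota=N^{-100}$. Choose a smooth $\vartheta:\R\to[\iota,r]$ that equals $\iota$ on $[-2r,2r]$, equals $r$ outside $[-3r,3r]$, and satisfies $|(\log\vartheta)^{(j)}|\lesssim r^{-j}$ for $j=1,2$. For $s\in[s_0,0]$ set
\[
\psi_s(x)=\frac{\chi(x/r)}{\sqrt{|s|+\vartheta(x)}},\qquad H_i=H_i[\psi_s],\qquad U_i=2H_i\psi_s(y_i).
\]
The function $(|s|+\iota)^{1/2}\psi_s$ is admissible at scale $r$, uniformly in $s$.

From time $s_0$ we use the synchronous coupling and add the drift $U_i$ to $y_i$. We let $\mathfrak t$ also occur when $\int\sum_iU_i^2\dd s$ reaches $1$, and we switch the control off at $\mathfrak t$. The coefficients are locally Lipschitz in $y$, so the controlled equation can be solved up to a collision. Call the underlying measure $\PP$.

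By Girsanov's theorem there is an equivalent measure $\QQ$, equal to $\PP$ on $\mathscr F_{s_0}$, under which $y$ solves the uncontrolled equation. In particular there is no collision. We must compare the law of $x(0)$ under $\PP$ with the law of $y(0)+a$ under $\QQ$. Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\TV(\PP,\QQ)^2\leq C\,\E\int_{s_0}^0\sum_iU_i^2\dd s .
\end{equation}

\emph{Step 2: the cost.} Since $U_i$ has the sign of $v_i$, Lemma \ref{lem:energy} gives $\E\W_r(s;a)\lesssim L^{-2}$ on $[s_0,0]$. Consider $Z=\sum_iH_i^2$. The control contributes $-\sum_iU_i^2$ to its drift.

We have $\partial_s\psi_s=\psi_s/(2(|s|+\vartheta))$, and $\log\vartheta$ varies by $o(1)$ between $y_i$ and $x_i-a$. So the time dependence of $\psi_s$ contributes at most $2H_i^2/(|s|+\vartheta(y_i))$ for each $i$. If $|y_i|\leq3r$, this equals $U_i^2/2$. Otherwise it is at most $Cv_i^2/r^2$, and it vanishes for $|i|>5r$. Together with Lemma \ref{lem:quad}, this bounds the drift of $Z$ by
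\[
-\frac12\sum_iU_i^2+\tO\Big(\frac{r^2(\W_r+L^{-2})}{|s|+\iota}\Big).
\]
Initially $Z\lesssim r^2\W_r$, and $\int_{s_0}^0(|s|+\iota)^{-1}\dd s\leq C\log N$. Hence, for every stopping time $\mathfrak s\in[s_0,0]$,
\begin{equation}\label{eq:cost}
\E\Big[Z(\mathfrak s\wedge\mathfrak t)+\frac12\int_{s_0}^{\mathfrak s\wedge\mathfrak t}\sum_iU_i^2\dd s;\ \mathfrak t>s_0\Big]\lesssim\frac{r^2}{L^2}.
\end{equation}
By \eqref{eq:pinsker}, $\TV(\PP,\QQ)\lesssim r/L$. Lemma \ref{lem:y} holds under $\QQ$, so Markov's inequality also gives $\PP(\mathfrak t\leq0)\lesssim r/L$. It remains to compare the laws of $x(0)$ and $y(0)+a$ under $\PP$.

\emph{Step 3: the last time interval.} For $s\in[-\iota,0]$ and $|i|\leq r+1$ we have $v_i^2\leq2\iota H_i^2$. By \eqref{eq:cost},
\begin{equation}\label{eq:close}
\E\sum_{|i|\leq r}v_i(-\iota)^2\lesssim\iota\,r^2/L^2,
\end{equation}
and $Z$ stays below $N^2$ before $\mathfrak t$, except with probability $\tO(N^{-2})$. Combine this with the last claim of Lemma \ref{lem:y}. Outside an event of probability $\tO(r/L)$, all gaps of $x$ and $y$ adjacent to labels $|i|\leq r$ exceed $N^{-3}/2$ throughout $[-\iota,0]$.

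Until this gap bound fails or $\mathfrak t$ occurs, the coordinates $\sqrt\beta\int_0^{x_i}\dd x/\sigma_s(x)$, $|i|\leq r$, are independent Brownian motions plus adapted drifts bounded by $N^5$. Condition on $\mathscr F_{-\iota}$. By Girsanov's theorem, removing these drifts costs $O(N^6\sqrt\iota)$ in total variation. The inverse changes of variables have first derivative of order one, and bounded second and time derivatives. Linearizing them costs $O(\iota^{1/3})$ per coordinate. Thus, up to an expected error $\tO(r/L)$, the conditional law of $(x_i(0))_{|i|\leq r}$ is
\[
\bigotimes_{|i|\leq r}\mathcal N\big(x_i,\ \iota\sigma_i^2/\beta\big),
\]
with the parameters evaluated at time $-\iota$.

The same argument applies to $y(0)+a$, with means $y_i+a$ and variances $\iota\ts_i^2/\beta$. Removing the control costs a further $\tO(r/L)$, by \eqref{eq:cost}. The distance between the two Gaussian laws is at most
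\[
C\iota^{-1/2}\Big(\sum_{|i|\leq r}v_i^2\Big)^{1/2}+C\sum_{|i|\leq r}|\sigma_i-\ts_i| .
\]
By \eqref{eq:close}, its expectation is $\tO(r/L)$.
\end{proof}

\subsection{Gap universality}
\begin{proof}[Proof of Theorem \ref{thm:gap}]
Take $L=L_0$ and the synchronous coupling. Let $r$ be the smallest scale $\theta^jL$ that is at least $KR^2$. It exists because $T\geq\theta^{-60}K$. By Proposition \ref{prop:relax}, the minimizer $a$ of $\W_r(-\hat r;\cdot)$ satisfies the hypothesis of Proposition \ref{prop:tv}. Gaps do not depend on $a$, and $r/L\leq C\theta^{-52}K/T$. Therefore
\begin{equation}\label{eq:gapn}
\TV\big((X_{k+j}-X_{k+j-1})_{j=1}^K,\ \mathsf G_K^{(n)}\big)\leq N^{9\e/10}K/T,\qquad n\in\{N,2N\}.
\end{equation}

Apply \eqref{eq:gapn} in dimension $n$ to the example following Definition \ref{def:reg}. This gives
\begin{equation}\label{eq:cauchy}
\TV\big(\mathsf G_K^{(n)},\mathsf G_K^{(2n)}\big)\leq Cn^{9\e/10}K/n
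\end{equation}
for all large $n$. So $\mathsf G_K^{(2^jN)}$ converges in total variation as $j\to\infty$. The circular ensembles converge in law to $\Sine$ \cite{KS,Na}. All these processes are stationary with intensity one, so their Palm measures converge as well, and the limit is $\mathsf G_K$. Summing \eqref{eq:cauchy} over $n=2^jN$ and using $T\leq CN$ completes the proof.
\end{proof}

\subsection{Fixed-energy universality}
At a fixed energy the shift $a$ must be removed. We use Doeblin's coupling for a single slow variable.

\begin{proof}[Proof of Theorem \ref{thm:energy}]
Put $r_0=\theta L_0$, $L=\theta^2L_0$ and $r=\theta^3L_0$. Then $r\geq3KR^2$. For $s\in[-r_0,0]$, let $q_s$ be the Poisson kernel of width $r+\pi|s|/2$, and put
\[
\Xi_s=\sum_i\int_{y_i}^{x_i}\chi(x/L_0)\,q_s(x)\dd x .
\]
We apply Lemma \ref{lem:linear} with $(r_0,L_0,0)$ in place of $(r,L,a)$, using the trivial bound $\W_{r_0}\lesssim r_0^{-2}$. The drift of $\Xi$ has total variation $\tO(\theta)$ on $[-r_0,0]$. During synchronous coupling, its martingale part has $L^2$ norm $\tO(\theta)$.

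Start with independent drivers. On $[-r_0,-L]$ the quadratic variation rate of $\Xi$ is then at least $c\sum_{|i|\leq |s|}q_s(x_i)^2\geq c/|s|$. The total is at least $c\log(1/\theta)$. A Brownian motion has oscillation at most $2$ over a time $h$ with probability at most $Ce^{-ch}$. Hence, outside an event of probability $C\theta^c$, the process $\Xi$ hits an integer $j_0$ during $[-r_0,-L]$ and before $\mathfrak t$. Call this hitting event $\mathcal S$. Rigidity gives $|j_0|\leq C\log^2N$.

At the hitting time, rename $y_{i+j_0}$ as $y_i$ and switch to the synchronous coupling. By telescoping, the renaming subtracts $j_0\int\chi(\cdot/L_0)q_s=j_0(1+O(\theta))$ from $\Xi$. Consequently $\E[\Xi_{s_0}^2;\mathcal S]\lesssim\theta^2$ at the time $s_0=-\hat r$. On $\mathcal S^c$, switch to the synchronous coupling at time $-L$ without renaming. In either case the unlabelled process $y$ keeps its law.

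Now apply Proposition \ref{prop:relax} with the outer scale $L$. The minimizer $a$ of $\W_r(s_0;\cdot)$ satisfies $\E\W_r(s_0;a)\lesssim L^{-2}$. We have $\Xi_{s_0}=\sum_ie_iw_i$, where $0\leq e_i\leq Cr(|i|+r)^{-2}$ and $\sum_ie_i=1+\tO(\theta)$. The labels $|i|>10L$ contribute $\tO(\theta)$. So \eqref{eq:cs} gives
\[
|\Xi_{s_0}-a|\lesssim r\W_r(s_0;a)^{1/2}+\theta,\qquad\text{and hence}\qquad\E[a^2;\mathcal S]\lesssim\theta^2=r^2/L^2 .
\]
Since $\W_r(s_0;0)\leq2\W_r(s_0;a)+Ca^2/r^2$, Proposition \ref{prop:tv} applies with the shift $a\mathbf 1_{\mathcal S^c}$. Thus $(x_i(0))_{|i|\leq r}$ and $(y_i(0))_{|i|\leq r}$ are within $N^{-c}$ in total variation. By rigidity these particles include all points in $[-2K,2K]$. On that interval, $\sum_i\delta_{X_i-k}$ is therefore within $N^{-c}$ of $\mathrm C\beta\mathrm E_n$, for $n\in\{N,2N\}$.

As before, we apply this to the example with $V=0$ in dimension $n=2^jN$, now with $\e/2$ in place of $\e$. It shows that $\mathrm C\beta\mathrm E_n$ and $\mathrm C\beta\mathrm E_{2n}$ are within $2n^{-c}$ on $[-2K,2K]$. Summing over $j$ replaces the circular ensemble by $\Sine$. Translation invariance of $\Sine$ lets us center the window at $F_t(E)$.
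\end{proof}

\section{Appendix}

Let $\nu=\frac1{2N}\sum_i(\delta_{V_i}+\delta_{-V_i})$, and let $p(w)=wm_0(w^2)$ be its Stieltjes transform. Put
\begin{equation}\label{eq:sub}
\xi=w-up(w),\qquad\varsigma=\Big(1+\frac{u\alpha}{w\xi}\Big)^{1/2},\qquad z=\xi\varsigma .
\end{equation}
Then $m=p(w)/\xi$ solves \eqref{eq:ds} at $\zeta=z^2$. Indeed $1+um=w/\xi$, and the $i$th denominator equals $(\xi/w)(V_i^2-w^2)$.

\subsection{Regular initial data}
\begin{proof}[Proof of Proposition \ref{prop:reg}]
For $|\Re w-E_0|\leq G$ and $g\leq\Im w\leq1$ we have $1/(2A)\leq\Im p(w)\leq A$. A dyadic decomposition gives $|p(w)|\leq C\log N$ there. Fix $u\in[t/2,t]$ and $E$ with $|E-E_0|\leq2G/3$. Then $u\leq3EN^{-\omega}$ and $\alpha\leq3AE$.

For $|x-E_0|\leq G$, the equation $\Im\xi(x+\ii\eta)=0$ reads $u\int|y-x-\ii\eta|^{-2}\dd\nu(y)=1$. It has a unique root $\eta\asymp u$, which is continuous in $x$. On this curve $\xi=x+O(u\log N)$. The curve therefore contains a point $w_*=x+\ii\eta$ with $\xi(w_*)=E-u\alpha/(2E)$.

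Integrating $\Im p(\cdot+\ii g)$ over $[x-\eta,x+\eta]$ gives $\eta/A\leq\pi\nu([x-2\eta,x+2\eta])+Cg$. It follows that
\[
\Re\xi'(w_*)=2u\eta^2\int\frac{\dd\nu(y)}{|y-w_*|^4}\geq c .
\]
On the disc $|w-w_*|\leq\eta/2$ we have $|\xi''|\leq C/u$, $\varsigma=1+O(N^{-\omega})$ and $z=\xi+u\alpha/(2E)+o(u)$. By Cauchy's estimate and Rouch\'e's theorem, $w\mapsto z$ has a holomorphic inverse on $|z-E|<cu$.

On that disc, $zm=\varsigma p(w)$ has imaginary part of order one and modulus $O(\log N)$, while $\arg z=O(N^{-\omega})$. So $m$ and $z^2m$ have positive imaginary parts. Uniqueness in \eqref{eq:ds} gives $S_u(z)=\varsigma p(w)-\alpha/(2z)$ on the upper half of the disc. This formula continues $S_u$ to the whole disc, with $\Im S_u\asymp1$ and $|S_u|\leq C\log N$.

By \eqref{eq:transport}, quantiles in this range of energies move at speed $O(\log N)$. Hence $|\gamma_{k,u}-E_0|\leq2G/3$ for all $u\in[t/2,t]$, and we may take $E=\gamma_{k,u}$.
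\end{proof}

\subsection{Optimality}
\begin{proof}[Proof of Theorem \ref{thm:opt}]
(1) Let the $V_i$ be the quantiles of the probability density proportional to $1+\frac12\cos(x/t)$ on $[1,2]$. Proposition \ref{prop:reg} applies with $E_0=3/2$, $G=1/4$ and $g=1/N$. Write $T=Nt$. For $w=x+4\ii t$ with $x=3/2+O(t)$, we have
\[
|p(w)|\leq C,\qquad c\leq\Im p(w)\leq3,\qquad tp'(w)=-\tfrac\pi4e^{\ii w/t}+o(1).
\]
The curve $z_u=w-up(w)$ has $\Im z_u\asymp t$ for $u\leq t$. By \eqref{eq:sub} and uniqueness, $S_u(z_u)=p(w)$. Thus $\zeta_u=z_u^2$ solves $\dot\zeta=-2\zeta m$, and by \eqref{eq:delta} the drift of $\Delta_u(\zeta_u)$ is
\[
-N\zeta(\hat m-m)^2-(2/\beta-1)(\zeta\hat m)'.
\]
By \eqref{eq:logdet} and Cauchy's estimate, $|\hat m-m|+t|\hat m'-m'|\lesssim1/T$ along the curve. Also $(\zeta m)'=\frac12p'(w)/(1-up'(w))+O(1)$. Integrating, we get
\[
\E\Delta_t(\zeta_t)=\Big(\frac1\beta-\frac12\Big)\log\Big(1+\frac\pi4e^{-4}e^{\ii x/t}\Big)+o(1).
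\]

Choose two points $x_\pm=3/2+O(t)$ with $e^{\ii x_\pm/t}=\pm\ii$, and let $\zeta_\pm$ be the endpoints of their curves. Put
\[
f(\lambda)=\Im\big[\log(\lambda^2-\zeta_+)-\log(\lambda^2-\zeta_-)\big].
\]
Since $\beta\neq2$, we have $|\E\sum_if(\lambda_i)-\int f\dd F_t|\geq c$. Moreover $|f^{(j)}(\lambda)|\leq Ct(t+|\lambda-3/2|)^{-1-j}$ for $\lambda\geq0$ and $j\leq2$. By \eqref{eq:linstat}, the lower bound persists after we multiply $f$ by $\chi(40(\lambda-3/2))$. Write the product as $h\circ F_t$. Then $\|h^{(j)}\|_1\lesssim T^{1-j}$ for $j\leq2$.

Taylor's formula, rigidity and summation by parts with step $K$ give, with overwhelming probability,
\[
\sum_ih(X_i)-\int h=\sum_ih'(i)(X_i-i)+\tO\Big(\frac1T\Big)=-\frac1K\sum_ih(i)(X_{i+K}-X_i-K)+\tO\Big(\frac KT\Big).
\]
So some label $k$ in the support of $h$ satisfies $|\E(X_{k+K}-X_k)-K|\geq(\log N)^{-C}K/T$.

Take $n=2^jN\asymp N^3$. Under $\mathsf G_K^{(n)}$ the sum of the $K$ gaps has mean exactly $K$. Both sums are polynomially bounded. Both are $K+\tO(1)$ with overwhelming probability, by \eqref{eq:count} and by \eqref{eq:cbe} in dimension $n$. Their laws are therefore at distance at least $(\log N)^{-C}K/T$. By \eqref{eq:cauchy}, $\TV(\mathsf G_K^{(n)},\mathsf G_K)\leq KN^{-2}$, and the claim follows.

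(2) Let $f\neq0$ be smooth and supported in $[-\frac12,\frac12]$. By \eqref{eq:count}, the expected number of $X_i$ within $K/2$ of $F_t(E)$ is $O(K)$. The vector of singular values is a $1$-Lipschitz function of the matrix, so the Gaussian Poincar\'e inequality gives
\[
\operatorname{Var}\sum_if\Big(\frac{X_i-F_t(E)}K\Big)\leq C\,\frac tN\cdot\frac{N^2}{K^2}\cdot K=\frac{CNt}K\to0 .
\]
Under $\mathrm{Sine}_1$ the same statistic, once centered, converges to a nondegenerate Gaussian as $K\to\infty$ \cite{Le,La}. Hence the total variation distance tends to $1$.
\end{proof}

\end{document}
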